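# Cryptographic Lower Bounds for Learning Finite Automata from Smallest Counterexamples in Non-Canonical Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic finite automata (DFAs) can be learned in polynomial time if the teacher always returns the canonically smallest counterexample. We ask how far this extends to other orderings. Call an ordering *tame* if its smallest counterexamples, and DFAs for its initial segments, can be computed in polynomial time. We exhibit a tame ordering that compares words lexicographically after a recoding in which every bit is an input bit or the XOR of two input bits. Assuming weak pseudorandom functions in NC¹, no polynomial-time algorithm with DFA hypotheses learns even leveled DFAs of width 5 in this ordering.

For the leveled DFAs that test whether a product of $m$ elements of $A_5$ is the identity, we obtain matching bounds. Unconditionally, one algorithm learns them in time $m^{O(\log m)}$ in every tame ordering. Assuming subexponentially secure local pseudorandom generators of polynomial stretch, there is a tame ordering in which $m^{\Omega(\log m)}$ counterexamples are necessary, even in time $2^{m^\gamma}$ for some $\gamma>0$. With unlimited time, $O(m)$ counterexamples suffice.

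## 1 Introduction

In learning from counterexamples, an algorithm has to identify an unknown regular language $L\subseteq\Sigma^*$. It submits a DFA, and a teacher either answers "YES" or returns a word that this DFA classifies wrongly. Angluin showed that polynomial time does not suffice if the teacher may choose any such word [2], and that it does suffice if membership queries are also allowed [1].

Ibarra and Jiang [12] found a substitute for membership queries. Their teacher returns the *smallest* counterexample in the canonical ordering, which compares words by length and then lexicographically. Birkendorf, Böker and Simon [5] reduced the number of counterexamples to $|\Sigma|n^2$ for DFAs with $n$ states. For *leveled* DFAs, which read words of one fixed length, they achieved $(1+o(1))|\Sigma|n\log n$. They also proved a lower bound that applies to any linearly ordered domain, and deduced that the latter count is optimal up to a constant factor.

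If running time is ignored, the ordering matters little. In every ordering, a finite class $\mathcal C$ can be learned from $\log|\mathcal C|$ smallest counterexamples; see the journal version of [5]. Braverman et al. [7] recently bounded the expected number in terms of the Littlestone dimension, for a family of teachers that includes all orderings. The efficient algorithms of [5], in contrast, use a special property of the canonical ordering: replacing a prefix by a smaller one yields a smaller word.

Known techniques give orderings in which learning is hard. A DFA can evaluate a Boolean formula at $x$ when its input is $xx\cdots x$ [14, 17], so one may list such repetitions first. But it is NP-hard to decide whether a DFA accepts such a repetition, so this ordering defeats the teacher as well as the learner. We exclude this by considering only *tame* orderings. In a tame ordering the teacher runs in polynomial time. Moreover, after each counterexample the learner can compute a small DFA that is correct on all words up to it. Is every tame ordering as useful as the canonical one?

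Under cryptographic assumptions, the answer is no. Let $\mathcal P_m$ be the class of languages
$$\{w\in\{0,1\}^m : g_1(w_1)\cdots g_m(w_m)=1\},\qquad g_i:\{0,1\}\to A_5 .$$
They have leveled DFAs of width 60. Hence they are learnable in polynomial time from $O(m\log m)$ canonically smallest counterexamples [5]. Our results are as follows. The lower bounds hold for randomized learners whose hypotheses are DFAs of any size.

1. We define an explicit tame ordering $\prec_\oplus$. It is lexicographic with respect to coordinates that are input bits or XORs of two input bits. If weak pseudorandom functions exist in NC¹, then neither $\mathcal P_m$ nor the leveled DFAs of width 5 are learnable in polynomial time in this ordering (Theorem 4.3). If all coordinates are input bits, in any order of priority, polynomial time suffices (Proposition 2.2).

2. If subexponentially secure local generators of polynomial stretch exist, there are a tame ordering and a $\gamma>0$ such that learning $\mathcal P_m$ in time $2^{m^\gamma}$ requires $m^{\Omega(\log m)}$ counterexamples (Theorem 5.1).

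3. This is optimal for $\mathcal P_m$ up to the constant in the exponent. One deterministic algorithm, which is not told the ordering, learns $\mathcal P_m$ in time $m^{O(\log m)}$ in every tame ordering. It applies to all substitutable leveled languages of polynomial width (Theorem 6.1).

We know of no earlier superpolynomial lower bound for learning DFAs from the smallest counterexamples of a fixed ordering with a polynomial-time teacher.

The lower bounds use the tree of keys of Goldreich, Goldwasser and Micali [11] and Barrington's simulation of formulas [4]. Blum [6] used the same tree to separate PAC learning from mistake-bound learning, with a concept class built for that purpose. Daniely and Vardi [9] used local generators to prove that DFAs are hard to learn from random examples.

The new difficulty is that one smallest counterexample discloses the target on exponentially many words. In our orderings, most of these words feed inconsistent inputs to Barrington's program, and such inputs could expose its key. We arrange the words so that an inconsistency reaches a part of the program only after the key computed by that part is no longer needed. For the upper bound we use the substitution rule of Clark and Eyraud [8]; our contribution there is the bound on the number of rounds.

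## 2 Tame Orderings

Logarithms are binary, $[q]=\{0,\dots,q-1\}$, and $\varepsilon$ is the empty word. We identify languages and DFAs with their indicator functions. The states of an *$m$-leveled DFA* lie on levels $0,\dots,m$. Each transition advances one level, and only words of length $m$ are accepted. The *width* is the largest number of states on a level.

An *ordering* is a linear order $\prec$ of $\Sigma^*$ in which shorter words come first. It has *width $W$* at length $m$ if each set $\{w\in\Sigma^m: w\preceq c\}$ has an $m$-leveled DFA of width at most $W$. It is *tame* if there are polynomial-time algorithms for the following tasks.

- **(T1)** Given a DFA, find the smallest word that it accepts, if there is one.
- **(T2)** Given $c\in\Sigma^m$, construct an $m$-leveled DFA for $\{w\in\Sigma^m: w\preceq c\}$.

Applying (T1) to a product automaton implements the teacher. By (T2), a tame ordering has polynomial width.

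All targets are subsets of $\Sigma^m$, and the learner knows $m$. A possibly randomized algorithm *learns a class in time $T$ from $Q$ counterexamples* if, for each target in the class, with probability at least $2/3$ it receives "YES" within $T$ steps and after at most $Q$ smallest counterexamples. Writing a hypothesis counts towards the time.

Two positive facts serve for comparison. The first is the halving strategy mentioned in the introduction.

**Proposition 2.1** *In every ordering, a class $\mathcal C$ of subsets of $\Sigma^m$ can be learned from $\log|\mathcal C|$ counterexamples if time is unlimited. In particular, $12m$ counterexamples suffice for $\mathcal P_m$.*

**Proof.** Take the candidates that are consistent with all answers so far. Scan $\Sigma^m$ in increasing order. At each word, keep only a majority of the remaining candidates that agree on it, and discard those with the other value. Submit the survivor. If the answer is $c$, the target is among the candidates discarded at $c$, and these are at most half of all candidates. Finally, $|\mathcal P_m|\le 60^{2m}<2^{12m}$. •

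A *priority ordering* compares words of length $m$ lexicographically after a known permutation of the positions. The second fact adapts the analysis of backward edges in [5] to a merging procedure in the style of [16].

**Proposition 2.2** *In a priority ordering, leveled DFAs with $n$ states are learnable in polynomial time from $1+|\Sigma|n^2$ counterexamples.*

**Proof.** Compare prefixes of equal length by padding them with the smallest letter $0$. Then $s\prec t$ implies $sz\prec tz$. Begin with the empty hypothesis. After a counterexample $c$, the target $L$ is known on $K=\{w\in\Sigma^m:w\preceq c\}$.

Build the next hypothesis level by level, with state sets $R_i\subseteq\Sigma^i$ and $R_0=\{\varepsilon\}$. Inspect the words $ra$ with $r\in R_{i-1}$ and $a\in\Sigma$ in increasing order. Suppose that some $s$ already in $R_i$ satisfies $L(sz)=L(raz)$ whenever $raz\in K$. Then direct the $a$-edge of $r$ to $s$ and call it a backward edge. Otherwise, add $ra$ to $R_i$ and direct the edge there. Every word in $R_m$ lies in $K$, so it can be labeled correctly. The tests take polynomial time: $K$ has a leveled DFA of width $2m+1$, and $L$ agrees on $K\setminus\{c\}$ with the last hypothesis.

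By induction on the level, if $t$ leads to the state $s$, then $s\preceq t$, and $L(sz)=L(tz)$ whenever $tz\in K$. Thus the hypothesis is correct on $K$, and $K$ grows in every round. Also, each $ra\in R_i$ is the smallest word of length $i$ in its Nerode class. Indeed, a smaller equivalent word would lead to a state that passes the test for $ra$. So all states ever used belong to one set of at most $n$ words.

The next counterexample is not in $R_m$, so it uses a backward edge. Write it as $raz$, where $r\xrightarrow{a}s$ is the first such edge. The hypothesis treats $sz$ and $raz$ alike and is correct on $sz\prec raz$. Hence $L(sz)\neq L(raz)$, and the triple $(r,a,s)$ is never used again. •

## 3 Embedding a Tree of Keys in an Ordering

In Sections 3–5, $\Sigma=\{0,1\}$. A *$q$-ary generator* with key length $\kappa$ is a tuple $\Gamma=(\Gamma_a)_{a\in[q]}$ of maps $\{0,1\}^\kappa\to\{0,1\}^\kappa$. Its description may be drawn at random. It is *$S$-secure* if no circuit of size $S$, given this description, distinguishes $(\Gamma_a(k))_{a\in[q]}$ for a uniform $k$ from a uniform string with advantage greater than $1/S$. The bits of a key $k$ are written $k[v]$ for $v\in[\kappa]$.

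A root key $k$ assigns a key to every node $p\in[q]^*$ of the $q$-ary tree:
$$k_\varepsilon=k,\qquad k_{pa}=\Gamma_a(k_p).$$
For a node $x=x_1\cdots x_d$, put
$$\mathrm{Left}(x)=\{x_1\cdots x_{j-1}a:\ 1\le j\le d,\ a<x_j\}.$$

An *embedding of depth $\ell$* consists of nonempty sets $K_p\subseteq\Sigma^m$ for $1\le|p|\le\ell$ and of targets $L_{\Gamma,k}\subseteq\Sigma^m$. For a leaf $x\in[q]^\ell$, let $\hat x$ be the smallest word in $K_x$. We require the following.

- **(E1)** The words $\hat x$ are pairwise distinct, and $\{w\in\Sigma^m:w\prec\hat x\}=\bigcup_{p\in\mathrm{Left}(x)}K_p$.
- **(E2)** $\hat x\in L_{\Gamma,k}$ if and only if $k_x[0]=0$.
- **(E3)** A DFA for $K_p$ can be computed from $p$. A DFA for $K_p\cap L_{\Gamma,k}$ can be computed from $\Gamma$, $p$ and $k_p$.

The point of (E3) is that the root key is not needed. A family of embeddings, one for each large $m$, is *efficient* if $q,\kappa,\ell\le m$, and circuits of size $m^{O(1)}$ evaluate $\Gamma$ and perform the computations in (E3).

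**Lemma 3.1 (Tree Lemma)** *Consider an efficient family of embeddings in a tame ordering. For each learning algorithm $A$ there is a constant $C$ with the following property. If $T\ge m$ and $\Gamma$ is $T^C$-secure, then $A$ does not learn the targets $L_{\Gamma,k}$ in time $T$ from $q^\ell/12$ counterexamples.*

**Proof.** Suppose that it does. We construct a predictor that receives $\Gamma$, a leaf $x$ and the keys $k_p$ for $p\in\mathrm{Left}(x)$, and guesses $k_x[0]$.

The predictor runs $A$ for at most $T$ steps. When $A$ submits $H$, it uses (E3) and (T1) to find the smallest error of $H$ in each $K_p$ with $p\in\mathrm{Left}(x)$. It also finds the smallest word of length less than $m$ accepted by $H$, if there is one. If any error is found, the least of them is the true smallest counterexample by (E1), and the predictor hands it to $A$. If none is found, the predictor stops, and it guesses $0$ exactly when $H$ accepts $\hat x$. If $A$ halts or runs out of time first, it guesses $0$. The predictor has circuits of size $T^{O(1)}$.

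Fix $\Gamma$, $k$ and coins for which $A$ succeeds with the true teacher. This run does not depend on $x$. The predictor reproduces it up to the first query whose true answer is "YES" or a word $\succeq\hat x$. The hypothesis of that query is correct on $\hat x$ unless the answer is $\hat x$ itself. By (E2), the guess can therefore be wrong only if $\hat x$ is one of the at most $q^\ell/12$ counterexamples of the run. For random $\Gamma$ and uniform $k$ and $x$, the guess is correct with probability at least
$$\frac23\cdot\frac{11}{12}=\frac12+\frac19 .$$

For $0\le d\le\ell$, define experiment $d$ as follows. Draw $\Gamma$ and a uniform leaf $x$. Give independent uniform keys to the root and to all nodes $x_1\cdots x_{j-1}a$ with $j\le d$ and $a\in[q]$. Derive the keys below $x_1\cdots x_d$ with $\Gamma$. Let $s_d$ be the probability that the predictor guesses $k_x[0]$.

We have shown that $s_0\ge\frac12+\frac19$. In experiment $\ell$, the key $k_x$ is independent of the predictor's input, so $s_\ell=\frac12$. Hence $s_{d-1}-s_d\ge 1/(9\ell)$ for some $d$.

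Now suppose we are given $\Gamma$ and $q$ strings. Run experiment $d$ with these strings as the keys of the children of $x_1\cdots x_{d-1}$, and report whether the guess is correct. Only $O(q\ell)$ keys have to be computed, and the key of $x_1\cdots x_{d-1}$ itself is never used. Uniform strings give experiment $d$, and outputs of $\Gamma$ give experiment $d-1$. After fixing the coins, we have a distinguisher of size $T^{O(1)}$ with advantage at least $1/(9\ell)$. For large $C$, this contradicts the security of $\Gamma$. •

Both of our embeddings use Barrington's construction [4]. We recall it because its recursive form matters. Formulas are built from binary $\wedge$ and from $\neg$, and negations do not count towards the depth. Every 5-cycle $\sigma\in A_5$ can be written as $\alpha\beta\alpha^{-1}\beta^{-1}$ with 5-cycles $\alpha,\beta$. Fix such a pair for each $\sigma$ and define formal products by
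$$
\begin{aligned}
\Pi(\xi,\sigma)&=\sigma^{\xi}\qquad\text{for a variable }\xi,\\
\Pi(\neg\psi,\sigma)&=\Pi(\psi,\sigma^{-1})\,\sigma,\\
\Pi(\psi\wedge\chi,\sigma)&=\Pi(\psi,\alpha)\,\Pi(\chi,\beta)\,\Pi(\psi,\alpha^{-1})\,\Pi(\chi,\beta^{-1}).
\end{aligned}
$$
Under every assignment, $\Pi(\varphi,\sigma)$ equals $\sigma$ if $\varphi$ is true and $1$ otherwise. If $\varphi$ has depth $\Delta$, at most $4^\Delta$ factors contain a variable. The sequence of these variables does not depend on $\sigma$. Each occurrence of a subformula $\psi$ contributes contiguous stretches of the form $\Pi(\psi,\alpha)$, where $\alpha$ is a 5-cycle.

## 4 The Lower Bound for the XOR Ordering

For $m\ge256$, put
$$b=\lfloor(\log m)/8\rfloor,\qquad q=2^b,\qquad t=\lfloor m/b^2\rfloor .$$
Cut $w\in\Sigma^m$ into $t$ consecutive *rows* of $b^2$ bits and a remainder. Cut row $i$ into *cells* $w_{i,1},\dots,w_{i,b}$ of $b$ bits each, which we identify with elements of $[q]$. Define
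$$\mathrm{col}_j(w)=(w_{2,j}\oplus w_{1,j})\,(w_{3,j}\oplus w_{1,j})\cdots(w_{t,j}\oplus w_{1,j})\;w_{1,j}.$$
Let $\mathrm{code}(w)$ be $\mathrm{col}_1(w)\cdots\mathrm{col}_b(w)$ followed by the remainder. This is an invertible linear map over $\mathbb F_2$.

For words of length $m$, let $v\prec_\oplus w$ if $\mathrm{code}(v)$ is lexicographically smaller than $\mathrm{code}(w)$. Thus words are compared column by column, and the constant columns precede all others. Words of length below 256 are ordered canonically.

**Lemma 4.1** *The ordering $\prec_\oplus$ is tame.*

**Proof.** For (T1), find the length $m$ of a shortest accepted word. Whether some accepted word of this length has prescribed bits in prescribed positions is a reachability question. Determine the columns one after another. For column $j$, try each feasible value of $w_{1,j}$; there are at most $q\le m$. Fix the other bits of the column greedily, making each XOR equal to $0$ whenever this is feasible. Keep the trial with the smallest $\mathrm{col}_j$. At the end, fix the remainder greedily.

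For (T2), put $e=w\oplus c$. By linearity, $w\prec_\oplus c$ if and only if $e\ne0$ and $\mathrm{code}(c)$ has a $1$ at the position of the first $1$ of $\mathrm{code}(e)$. A leveled DFA finds this position by storing the current cell of $e$ together with

- the least $j$ such that column $j$ of $e$ has shown a nonzero cell so far,
- the cell $e_{1,j}$, and
- the position of the first $1$ seen so far among the XORs in $\mathrm{col}_j(e)$, if any.

If a column with a smaller index becomes nonzero in a later row, then all its earlier cells were zero, so the record can be updated. If all columns are zero, the DFA stores the position of the first $1$ in the remainder. The number of states is polynomial in $m$. •

**Assumption A** (weak pseudorandom functions in NC¹). There are a constant $h\ge1$, distributions $\mathcal Y_\kappa$ on bit strings, and functions $F_\kappa(k,y)\in\{0,1\}$ with $k\in\{0,1\}^\kappa$ that are computed by formulas of depth at most $h\log\kappa$. For a uniform $k$ and independent $y_i\sim\mathcal Y_\kappa$, no circuit of size $S(\kappa)$ distinguishes a sequence of pairs $(y_i,F_\kappa(k,y_i))$ from one with independent uniform labels with advantage greater than $1/S(\kappa)$.

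In the *polynomial* version, this holds for every polynomial $S$ and all large $\kappa$. In the *subexponential* version, it holds for $S(\kappa)=2^{\kappa^\eta}$ with some $\eta>0$ and all large $\kappa$. Standard candidates come from the Diffie–Hellman problem [15] and from learning with rounding [3].

We may discard the bits of $y$ that the formula does not read, so $|y|\le\kappa^h$. Draw a table of independent samples $y_{a,v}$ for $a\in[q]$ and $v\in[\kappa]$, and put
$$\Gamma_a(k)[v]=F_\kappa(k,y_{a,v}).$$
This generator is described by its table, and it is $S(\kappa)$-secure.

**Lemma 4.2** *Let $m$ be large, $\kappa\ge2$, and $\ell=\lfloor\log m/(8h\log\kappa)\rfloor\ge1$. Then $\Gamma$ has an efficient embedding of depth $\ell$ in $\prec_\oplus$ whose targets lie in $\mathcal P_m$. It also has one whose targets have leveled DFAs of width 5.*

**Proof.** Note that $\ell\le b$. For $p\in[q]^d$, let
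$$K_p=\{w\in\Sigma^m:\ w_{i,j}=p_j\text{ for all }i\le t\text{ and }j\le d\}.$$
These are the words whose code begins with the $d$ blocks $0\cdots0\,p_1,\ \dots,\ 0\cdots0\,p_d$. The blocks smaller than $0\cdots0\,x_j$ are exactly the blocks $0\cdots0\,a$ with $a<x_j$. This proves (E1).

Next we define formulas $\varphi_{d,v}$. Their variables are the bits of the root key, of the table, and of $x_1,\dots,x_\ell\in[q]$. Let $\varphi_{0,v}$ be the variable $k[v]$, and let
$$\varphi_{d,v}=F_\kappa\big((\varphi_{d-1,0},\dots,\varphi_{d-1,\kappa-1}),\ y_{x_d,v}\big).$$
Here each bit of $y_{x_d,v}$ is selected from the table by a multiplexer of depth $2b$. The formula $\varphi_{d,v}$ computes $k_{x_1\cdots x_d}[v]$ and does not mention $x_{d+1},\dots,x_\ell$. The multiplexers are not nested, so $\varphi_{\ell,0}$ has depth at most
$$2b+\ell h\log\kappa\le\tfrac38\log m .$$
For a fixed 5-cycle $\sigma$, the product $\Pi(\varphi_{\ell,0},\sigma)$ therefore has at most $m^{3/4}\le t$ variable factors.

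We evaluate this product on a word $w$ as follows. Key and table variables receive their true values. If the $i$-th variable factor asks for a bit of $x_j$, it receives that bit of the cell $w_{i,j}$. Let $L_{\Gamma,k}$ consist of the words on which the product is $1$. The factors read positions of $w$ in increasing order, and constants can be absorbed into neighbouring factors. Hence $L_{\Gamma,k}\in\mathcal P_m$. On $K_x$, all rows supply the same leaf $x$, so the product is $\sigma^{k_x[0]}$. This proves (E2).

For (E3), let $|p|=d$. Every occurrence of a key variable in $\varphi_{\ell,0}$ lies in exactly one of the copies of the formulas $\varphi_{d,v}$ introduced by the recursion. In the product, these copies give disjoint stretches $\Pi(\varphi_{d,v},\alpha)$. Such a stretch reads only columns $1,\dots,d$. On $K_p$, these columns supply the same values in every row. The stretch thus equals $\alpha^{k_p[v]}$, whatever the other columns contain.

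Replace each stretch by this constant. No key variable remains, and the value of the product on $K_p$ is unchanged. The new product is computed from the table and $k_p$. Intersecting its DFA with the obvious DFA for $K_p$ gives (E3). All objects involved have size polynomial in $m$.

For width 5, accept $w$ if the product fixes a given point of the five. A DFA only has to follow the image of that point. Since $\sigma$ has no fixed point, the same proof applies. •

**Theorem 4.3** *Let the targets be $\mathcal P_m$ or the $m$-leveled DFAs of width 5, and let the counterexamples be smallest with respect to $\prec_\oplus$.*

1. *Under the polynomial version of Assumption A, no algorithm learns these targets in time polynomial in $m$.*
2. *Under the subexponential version, there is a $\gamma>0$ such that the following holds. If an algorithm learns them in time $T$, where $m\le T\le2^{m^\gamma}$, then for all large $m$ it needs more than $m^{\gamma\log m/\log\log T}$ counterexamples.*

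**Proof.** We apply Lemma 3.1 to the embeddings of Lemma 4.2. Since $q\ge m^{1/8}/2$, we have $q^\ell/12\ge m^{\ell/9}$ for large $m$ and all $\ell\ge1$.

1. Let $T=m^s$ with $s\ge1$. Choose $\kappa=\lceil m^\delta\rceil$, with a constant $\delta>0$ so small that $\ell\ge9s$ for large $m$. Then $T^C$ is polynomial in $\kappa$, so $\Gamma$ is $T^C$-secure for large $m$. The algorithm would need more than $m^s$ counterexamples, which is impossible in time $T$.

2. Put $\gamma=\eta/(432h)$, $\kappa=\lceil(\log T)^{2/\eta}\rceil$ and $z=\log m/\log\log T$. Note that $z\ge1/\gamma$. For large $m$ we have $2^{\kappa^\eta}\ge T^{\log T}\ge T^C$ and $\log\kappa\le(3/\eta)\log\log T$. Hence
$$\ell\ge\Big\lfloor\frac{\eta z}{24h}\Big\rfloor\ge\frac{\eta z}{48h}=9\gamma z ,$$
and the claim follows. •

## 5 A Lower Bound with the Optimal Exponent

In Section 4, each level of the tree lengthens the product by a factor polynomial in $\kappa$. This causes the term $\log\log T$. We now reduce the factor to a constant, using a generator whose output bits depend on constantly many key bits. The input word specifies which key bits are read, and the ordering decides which specifications come first.

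**Assumption B** (local generators). There are constants $r$ and $\tau,\eta>0$ such that, for all large $\kappa$, some map $\{0,1\}^\kappa\to\{0,1\}^{\lceil\kappa^{1+\tau}\rceil}$ has the following properties. Its description is computable in time polynomial in $\kappa$. Each output bit depends on at most $r$ input bits. No circuit of size $2^{\kappa^\eta}$ distinguishes its output on a uniform input from a uniform string with advantage greater than $2^{-\kappa^\eta}$.

The usual candidates derive from Goldreich's function [10], and an assumption of this kind is used in [13]. If the description is not uniformly computable, the results below hold when it is given as advice to the algorithms for (T1) and (T2).

Composing such maps a constant number of times yields at least $\kappa^3$ outputs, with a larger constant $r$ and a smaller $\eta$. There are only $2^{2^r}$ predicates of $r$ variables. So for large $\kappa$, at least $\kappa^2$ outputs use the same predicate $P$. We obtain a $2^{\kappa^\eta}$-secure $\kappa$-ary generator of the form
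$$\Gamma_a(k)[v]=P\big(k[\pi_{a,1}(v)],\dots,k[\pi_{a,r}(v)]\big),\qquad \pi_{a,i}:[\kappa]\to[\kappa].$$

**Theorem 5.1** *Under Assumption B, there are a tame ordering and a $\gamma>0$ such that the following holds. If an algorithm learns $\mathcal P_m$ in time $2^{m^\gamma}$, then for all large $m$ it needs more than $m^{\gamma\log m}$ counterexamples.*

**Proof.** Fix a formula for $P$ in the variables $\xi_1,\dots,\xi_r$. Let $\xi_{i_1},\dots,\xi_{i_\rho}$ be the sequence of variables in $\Pi(P,\sigma)$. The number $\rho$ is bounded in terms of $r$. We may assume $\rho\ge2$, by replacing $P$ with $P\wedge P$. Put
$$q=\kappa=\lfloor m^{1/3}\rfloor,\qquad \ell=\lfloor\log m/(3\log\rho)\rfloor .$$
A cell now has $\kappa$ bits. For large $m$, a word of length $m$ splits into a *header* of $\ell$ cells, a *body* of $\rho^\ell$ cells, and a remainder. The finitely many smaller lengths are ordered canonically.

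*The sets $K_p$.* Let $e_v$ be the cell whose only $1$ is in position $v$. Define words $u(p,v)$, consisting of $\rho^{|p|}$ cells, by
$$u(\varepsilon,v)=e_v,\qquad u(pa,v)=u\big(p,\pi_{a,i_1}(v)\big)\cdots u\big(p,\pi_{a,i_\rho}(v)\big).$$
Let $K_\varepsilon=\Sigma^m$. For $|p|=d\ge1$, let $K_p$ consist of the words such that

- the header begins with $e_{p_1}\cdots e_{p_d}$, and
- the body is a concatenation of $\rho^{\ell-d}$ *segments* from $\{u(p,v):v\in[\kappa]\}$.

If $d=\ell$, we require the single segment to be $u(p,0)$. The recursion shows that $K_{pa}\subseteq K_p$, and the header makes the sets of siblings disjoint. Checking each segment with a prefix tree gives a leveled DFA of width $\kappa+1$ for $K_p$.

*The ordering.* Assign to $w$ the longest $p$ with $w\in K_p$. Compare words by their nodes in postorder, in which the subtrees of a node come first, from left to right, and the node itself comes last. Break ties lexicographically. The nodes preceding a leaf $x$ are those in the subtrees rooted in $\mathrm{Left}(x)$. Thus (E1) holds.

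For (T1), find the least accepted length and start at the root. Move repeatedly to the first child whose set contains an accepted word. When the current node $p$ has no such child, return the lexicographically smallest accepted word of $K_p$.

For (T2), let $p$ be the node of $c$. The words of length $m$ up to $c$ form the set
$$\bigcup_{p'\in\mathrm{Left}(p)}K_{p'}\ \cup\ \bigcup_{a\in[q]}K_{pa}\ \cup\ \{w\in K_p:\ w\le_{\mathrm{lex}}c\},$$
where the middle union is absent if $p$ is a leaf. The first two unions involve at most $q\ell$ nodes, none of which is a prefix of another. A header therefore matches at most one of them. So one DFA of polynomial size accepts both unions: it identifies that node and then runs its DFA. A product construction adds the third set. Hence the ordering is tame.

*The targets.* For every 5-cycle $\sigma$ we define a product $\Pi_d(\sigma)$ that reads $\rho^d$ cells. On a single cell $z$, let
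$$\Pi_0(\sigma)=\prod_{v\in[\kappa]}\sigma^{z_v\,k[v]} .$$
To obtain $\Pi_d(\sigma)$, take $\Pi(P,\sigma)$. Replace its $j$-th variable factor $\alpha^{\xi_{i_j}}$ by $\Pi_{d-1}(\alpha)$, which reads the $j$-th group of $\rho^{d-1}$ cells. We claim that, for $|p|=d$ and every 5-cycle $\sigma$,
$$\Pi_d(\sigma)\text{ evaluates to }\sigma^{k_p[v]}\text{ on }u(p,v).\tag{1}$$
This is clear for $d=0$. On $u(pa,v)$, the $j$-th substituted product equals $\alpha^{k_p[\pi_{a,i_j}(v)]}$ by induction. So the whole product is $\Pi(P,\sigma)$ under the assignment $\xi_i=k_p[\pi_{a,i}(v)]$. This equals $\sigma^{k_{pa}[v]}$, which proves (1).

Fix $\sigma$, and let $L_{\Gamma,k}$ consist of the words on whose body $\Pi_\ell(\sigma)$ equals $1$. This language lies in $\mathcal P_m$, and (1) gives (E2).

For (E3), let $|p|=d$. The product $\Pi_\ell(\sigma)$ consists of constants independent of $k$ and of one stretch $\Pi_d(\alpha)$ for each segment. A DFA reads a segment, finds the least $v$ such that the segment equals $u(p,v)$, and multiplies by $\alpha^{k_p[v]}$. By (1), this computes the correct product on $K_p$. The DFA has width at most $60\kappa+1$ and is built from $\Gamma$, $p$ and $k_p$.

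We have an efficient embedding with $q^\ell/12=m^{\Omega(\log m)}$. If $\gamma<\eta/3$ and $T=2^{m^\gamma}$, then $T^C\le2^{\kappa^\eta}$ for every constant $C$ and all large $m$. Lemma 3.1 now proves the theorem for a sufficiently small $\gamma$. •

## 6 The Learning Algorithm for Substitutable Languages

We show next that no tame ordering makes $\mathcal P_m$ substantially harder than the ordering of Theorem 5.1.

Let $L\subseteq\Sigma^m$, and let $I$ be an interval of positions. A *context* of $I$ is a pair $(s,z)$ of words that fill the positions to its left and to its right. For $u,u'\in\Sigma^{|I|}$, write $u\equiv_I u'$ if $L(suz)=L(su'z)$ for all contexts of $I$. We call $L$ *substitutable* if, for every $I$, a single context with $suz\in L$ and $su'z\in L$ already implies $u\equiv_I u'$. This is a fixed-position version of the notion in [8]. By cancellation in the group, every language in $\mathcal P_m$ is substitutable.

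**Theorem 6.1** *There is a deterministic algorithm, given only $\Sigma$ and $m\ge2$, with the following property. Let the target be substitutable and have an $m$-leveled DFA of width $B$. Let the ordering have width $W$ at length $m$, and put $D=(BW)^2$. Then the algorithm learns the target from at most*
$$|\Sigma|\,m\,(D+1)^{\lceil\log m\rceil}$$
*smallest counterexamples, in time polynomial in this bound.*

We call the algorithm `SUBSTITUTE`. It uses a binary tree of intervals of height $\lceil\log m\rceil$, with root $\{1,\dots,m\}$ and single positions as leaves. The children of $I$ are denoted by $I'$ and $I''$.

Each node $I$ holds a set $N_I$ of *names*, which is initially empty. Each name $\alpha$ has a *witness* $s_\alpha u_\alpha z_\alpha$. This is an earlier counterexample, split so that $u_\alpha$ occupies $I$. Each node also holds a partial *table* with values in $N_I$. The table is indexed by $\Sigma$ at a leaf and by $N_{I'}\times N_{I''}$ at an inner node.

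Evaluating the tables from the leaves upwards gives partial maps $\nu_I:\Sigma^{|I|}\to N_I$. The hypothesis $H$ is the domain of the map at the root. Table 1 describes one round; there $c_I$ denotes the part of $c$ that occupies $I$.

| Step | Action |
|---|---|
| 1 | Submit $H$. Stop if the answer is "YES". Otherwise let $c$ be the counterexample. |
| 2 | Visit the nodes $I$ from the leaves upwards. If $\nu_I(c_I)$ is undefined, create a name with witness $c$ and put it into the missing table entry. |
| 3 | With the enlarged $H$, list all pairs $\alpha,\beta$ of names at a common node such that $s_\alpha u_\beta z_\alpha\in H$. |
| 4 | Identify the listed pairs. Whenever two entries of a table acquire the same index, identify their values as well. A merged name keeps one of its witnesses. |

Table 1: One round of `SUBSTITUTE`

**Lemma 6.2** *The set $H$ never shrinks and is always contained in $L$.*

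**Proof.** Adding entries and identifying names cannot make a defined value undefined. Hence $H$ never shrinks.

For the inclusion, we maintain three conditions.

1. All witnesses lie in $L$.
2. A leaf entry $a\mapsto\alpha$ satisfies $a\equiv_I u_\alpha$.
3. An inner entry $(\alpha',\alpha'')\mapsto\alpha$ satisfies $u_{\alpha'}u_{\alpha''}\equiv_I u_\alpha$.

Concatenating equivalent words on $I'$ and on $I''$ gives equivalent words on $I$. So the conditions imply that $u\equiv_I u_\alpha$ whenever $\nu_I(u)=\alpha$. At the root, this yields $H\subseteq L$.

In particular, the counterexample $c$ lies in $L$, and Step 2 preserves the conditions. For a pair listed in Step 3, both $s_\alpha u_\alpha z_\alpha$ and $s_\alpha u_\beta z_\alpha$ lie in $L$. Substitutability gives $u_\alpha\equiv_I u_\beta$. The values of colliding entries are equivalent by the third condition. Thus Step 4 identifies only equivalent names, and it preserves the conditions too. •

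The next lemma is the only place where the ordering is used.

**Lemma 6.3** *At the end of a round, each node holds at most $D$ names.*

**Proof.** By Lemma 6.2, the counterexample is the smallest word of the shrinking set $L\setminus H$. So the counterexamples increase, and all witnesses lie in
$$L_c=L\cap\{w:w\preceq c\}.$$
After Step 2 we also have $L_c\subseteq H$.

The set $L_c$ has a leveled DFA of width at most $BW$. Associate with $\alpha\in N_I$ the two states that this DFA reaches on $s_\alpha$ and on $s_\alpha u_\alpha$. If $\alpha$ and $\beta$ receive the same pair of states, then $s_\alpha u_\beta z_\alpha\in L_c\subseteq H$, and the two names are identified. There are at most $(BW)^2=D$ pairs of states. •

**Proof of Theorem 6.1.** Let $n_I$ be the number of names created at $I$ during the whole run. At a leaf, $n_I\le|\Sigma|$. A round creates at most one name per node. So by Lemma 6.3, no node ever holds more than $D+1$ names.

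For an inner node $I$, consider the number of empty entries in its table. It starts at zero and changes as follows.

- Creating a name at $I$ decreases it by one.
- Creating a name at $I'$ or $I''$ increases it by at most $D+1$.
- Identifying names does not increase it, since a merged entry is empty only if all its constituents were empty.

This number is never negative. Therefore
$$n_I\le(D+1)(n_{I'}+n_{I''}).$$
It follows that at most $|\Sigma|m(D+1)^{\lceil\log m\rceil}$ names are created at the root. Every counterexample creates one. Indeed, $c\notin H$, so Step 2 creates a name at some node, and this forces a new name at every ancestor of that node.

It remains to write $H$ as a DFA. A prefix of the positions splits into at most $\lceil\log m\rceil$ maximal intervals of the tree. The DFA stores the names of the corresponding parts of its input, and it rejects once a required table entry is missing. Its width is at most $D^{\lceil\log m\rceil}+1$. Each round therefore takes time polynomial in the stated bound. •

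Taking $B=60$ and $W=m^{O(1)}$, and recalling Theorem 5.1, we obtain

**Corollary 6.4** *In every tame ordering, $\mathcal P_m$ is learnable from smallest counterexamples in time $m^{O(\log m)}$. Under Assumption B, there is a tame ordering in which time $m^{\Omega(\log m)}$ is necessary.*

The lower bounds carry over to the class of all DFAs, but our upper bound needs substitutability. We do not know whether arbitrary leveled DFAs can be learned in quasi-polynomial time in every tame ordering, or even in $\prec_\oplus$.

## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[2] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[3] A. Banerjee, C. Peikert and A. Rosen. Pseudorandom functions and lattices. In *Proceedings of EUROCRYPT*, 2012.

[4] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164, 1989.

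[5] A. Birkendorf, A. Böker and H. U. Simon. Learning deterministic finite automata from smallest counterexamples. In *Proceedings of SODA*, 1998. Journal version: *SIAM Journal on Discrete Mathematics*, 13:465–491, 2000.

[6] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23:990–1000, 1994.

[7] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[8] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745, 2007.

[9] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. arXiv:2101.08303, 2021.

[10] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC Report TR00-090, 2000.

[11] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *Journal of the ACM*, 33:792–807, 1986.

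[12] O. H. Ibarra and T. Jiang. Learning regular languages from counterexamples. *Journal of Computer and System Sciences*, 43:299–316, 1991.

[13] A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *Proceedings of STOC*, 2021.

[14] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.

[15] M. Naor and O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. *Journal of Computer and System Sciences*, 58:336–375, 1999.

[16] J. Oncina and P. García. Inferring regular languages in polynomial updated time. In *Pattern Recognition and Image Analysis*, World Scientific, 1992.

[17] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467, 1990.
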